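# A Sharp Worst-Case $p\log p$ Gap in Optimal Subsampling for Elastic-Net Regression

Claude

*Autonomous unpublished manuscript*

*Abstract:* A-optimal subsampling chooses probabilities that minimize an asymptotic mean squared error. We ask whether this error can be guaranteed for Elastic-net regression with a fixed design and bounded responses. We allow adaptive, response-dependent sampling, and any estimator computed from the covariates and the sampled responses. For every sufficiently large $p$, we construct a design with $p$ covariates on which every such procedure has worst-case error at least $c\,p\log p$ times the A-optimal value, even when that value is maximized over responses and smoothing levels. This holds for subsample sizes from $p\log p$ to a constant fraction of the data, provided the penalty is not too large. Lewis-weight sampling loses at most $O(p\log p)$ on every sufficiently replicated design, so the order is sharp for such designs. On the hard design, we also show that the error under $\alpha$-absolute smoothing grows exponentially in $\alpha^2$ until it reaches the unsmoothed level.

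## 1. Introduction

Subsampling replaces a large regression problem by a small weighted one. The standard way to design the subsample is to linearize the estimator and minimize the trace of its asymptotic covariance matrix. This A-optimality principle has been developed for logistic regression (Wang, Zhu and Ma, 2018), asymptotically linear estimators (Ting and Brochu, 2018), ridge regression (Chen and Zhang, 2022) and the adaptive Lasso (Wang et al., 2026). The probabilities depend on the unknown solution, so they are learned from a pilot sample. In regular smooth problems this costs little: Wang and Xi (2026) obtain a relative loss of order $C^{-2/3}$ with $C$ sampled rows.

Yu, Dou, Chen and Yan (2023) extend the principle to the Elastic-net. They smooth the $L_1$ penalty with a parameter $\alpha$, establish asymptotic normality for fixed $\alpha$, and show that the smoothed solution tends to the Elastic-net solution as $\alpha\to\infty$. It is natural to hope that a better pilot, estimator or choice of $\alpha$ would turn their formula into a guarantee for the Elastic-net itself. We show that this is impossible in general, and we determine the order of the worst-case loss.

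Earlier lower bounds address other questions. Mai et al. (2023) study oblivious sketches for the Lasso, and Gajjar et al. (2026) study label queries for constrained regression. Both measure accuracy by the objective value. Nonsmoothness is also known to obstruct uniform asymptotics (Leeb and Pötscher, 2008; Hirano and Porter, 2012). We know of no earlier result that gives the gap between A-optimal and minimax subsampling error as a function of dimension. Our contributions, all for fixed designs and bounded responses, are as follows.

1. *A lower bound for adaptive subsampling.* On a one-way layout with large $p$ and a penalty below an explicit level, every procedure of §2 loses a factor of order $p\log p$ against the largest A-optimal value. On a full-rank version, at a suitable penalty level, the Elastic-net solution is harder to approximate than the least squares solution by this factor.
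2. *A matching upper bound.* One nonadaptive sample loses at most $O(p\log p)$ on any design whose rows are replicated sufficiently often.
3. *The cost of smoothing less.* On the hard designs, the logarithm of the normalized minimax error has order $\min\{\tau,\log p\}$ for large $\tau$ and $p$. Here $\tau$ is $\alpha^2/(pC)$ in the units of the design.

The lower bound combines two known ideas. An $L_1$ penalty on redundant parameters selects a median or a Huber estimate (Friedman, Hastie and Tibshirani, 2010; She and Owen, 2011). Computing the majority of $p$ noisy bits takes order $p\log p$ queries (Feige et al., 1994; Gu, Li and Xu, 2025). We need the latter with a vanishing bias and a gap between the counts, and we prove that version directly. The upper bounds use Lewis-weight sampling (Talagrand, 1990; Cohen and Peng, 2015) and antithetic multilevel Monte Carlo (Giles, 2015).

Section 2 defines the benchmark and the procedures. Sections 3–5 present the three results, and §6 discusses their scope. All proofs are in the Supplementary Materials below.

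## 2. Problem Setup

Fix $\mathbf X\in\mathbb R^{N\times p}$ with rows $x_n^\top$, and fix $\lambda>0$ and $\eta\in(0,1)$. For $\alpha\in(0,\infty]$, let $\widehat\beta_\alpha(\mathbf Y)$ minimize

$$\tfrac12\|\mathbf Y-\mathbf X\beta\|^2+\lambda\mathcal P_\alpha(\beta),\qquad \mathcal P_\alpha(\beta)=\tfrac12(1-\eta)\|\beta\|^2+\eta\sum_j|\beta_j|_\alpha .$$

Here $|t|_\alpha=\alpha^{-1}\{\log(1+e^{\alpha t})+\log(1+e^{-\alpha t})\}$ and $|t|_\infty=|t|$. Since $0\le|t|_\alpha-|t|\le 2/\alpha$, strong convexity gives $\widehat\beta_\alpha\to\widehat\beta_\infty$ uniformly in $\mathbf Y$. The letters $c$ and $K$ denote positive absolute constants, which may change between occurrences.

**The A-optimal value.** For finite $\alpha$, put

$$\rho=(1-\eta)/\eta,\qquad \phi(t)=\tanh(\alpha t/2)+\rho t,\qquad r=\mathbf Y-\mathbf X\widehat\beta_\alpha .$$

The first-order condition is $\mathbf X^\top r=\lambda\eta\,\phi(\widehat\beta_\alpha)$, coordinatewise. The Hessian is $\mathbf H=\mathbf X^\top\mathbf X+\lambda\eta\operatorname{diag}\phi'(\widehat\beta_\alpha)$, and $\partial\widehat\beta_\alpha/\partial y_n=\mathbf H^{-1}x_n$.

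Theorem 3 of Yu et al. (2023) gives the asymptotic covariance $\mathbf V$ for $C$ draws with probabilities $\pi_n$. After the first-order condition is substituted, their formula reads

$$C\operatorname{tr}\mathbf V=\sum_n\frac{r_n^2\|\mathbf H^{-1}x_n\|^2}{\pi_n}-\|\mathbf H^{-1}\mathbf X^\top r\|^2 .$$

By Cauchy–Schwarz, their pseudo-optimal probabilities $\pi_n\propto|r_n|\|\mathbf H^{-1}x_n\|$ minimize this expression exactly. The minimum is

$$A_\alpha(\mathbf Y)=\Big(\sum_n|r_n|\|\mathbf H^{-1}x_n\|\Big)^2-\|\mathbf H^{-1}\mathbf X^\top r\|^2. \tag{2.1}$$

A *group* is a maximal set of rows with equal covariates. Let $\mathcal Y$ consist of the vectors in $[-2,2]^N$ whose mean in each group lies in $[-1,1]$. Define

$$A^*=\sup_{\alpha<\infty,\ \mathbf Y\in\mathcal Y}A_\alpha(\mathbf Y),\qquad \Lambda^*=\sup_{\alpha<\infty,\ \mathbf Y\in\mathcal Y}\sum_n\|\mathbf H^{-1}x_n\|.$$

Thus $A^*/C$ is the most pessimistic error that the A-optimal formula predicts on $\mathcal Y$.

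**Subsampling procedures.** A procedure knows $\mathbf X,\lambda,\eta,\alpha$ and makes at most $C$ draws. Before each draw it chooses a score function $s(n,y)\ge0$, using its earlier draws and its own randomness. It receives $(n,y_n)$ with probability proportional to $s(n,y_n)$, or nothing if all these scores vanish. Its output $\widetilde\beta$ is any function of what it has seen. The minimax error is

$$R_\alpha(C)=\inf_{\text{procedures}}\ \sup_{\mathbf Y\in\mathcal Y}\mathbb E\|\widetilde\beta-\widehat\beta_\alpha(\mathbf Y)\|^2 .$$

The total $\sum_ns(n,y_n)$ is not revealed, since arbitrary totals would disclose $\mathbf X^\top\mathbf Y$ and hence the solution. The two-step algorithm of Yu et al. uses one such total, and Corollary 1 covers it separately.

For comparison, suppose that the target is linear, $\sum_nJ_ny_n$, as in least squares or ridge regression. Importance sampling with $\pi_n\propto\|J_n\|$ then has error at most

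$$4\Big(\sum_n\|J_n\|\Big)^2\Big/C, \tag{2.2}$$

with no further dependence on the dimension.

## 3. Main Results: A Lower Bound for General Subsampling Algorithms

Let $p=m+1$ with $m\ge4$, let $L=m/4$, and fix a scale $a>0$. Write $e_0,\dots,e_m$ for the standard basis.

- The **collinear design** has groups $j=1,\dots,m$. Group $j$ consists of $\nu$ rows equal to $a(e_0+Le_j)$.
- The **full-rank design** also has a group $0$, consisting of $\nu$ rows equal to $ae_0$.

These are an intercept and scaled dummy variables, without or with a reference level.

For finite $\alpha$ the solution reduces to a scalar equation. Let $\theta_j$ be the mean response in group $j$, and put $\omega=\lambda\eta/(aL\nu)$. Let $\chi$ be the inverse of $t\mapsto aLt+\omega\phi(t)$, and let $\psi=\phi\circ\chi$. Set $\psi_j=\psi$ for $j\ge1$ and $\psi_0(x)=x/\omega$. The first-order conditions give

$$\widehat\beta_{\alpha,0}=b/a,\qquad \widehat\beta_{\alpha,j}=\chi(\theta_j-b)\quad(j\ge1), \tag{3.1}$$

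where $b$ is the root of the strictly decreasing function

$$F(u;\theta)=\sum_j\psi_j(\theta_j-u)-L\phi(u/a). \tag{3.2}$$

The sum runs over the groups present. When $\psi$ is close to the sign function, $b$ behaves like a quantile of the group means.

**Proposition 1.** *On both designs, for all $a,\nu,\lambda,\eta$, we have $\Lambda^*\le9/a$ and $A^*\le729/a^2$.*

The predicted error therefore does not grow with $p$. The minimax error does.

**Theorem 1.** *There are absolute constants $c,K$ with the following property. Suppose that $m\ge K$, $a\ge\rho m$ and $C\ge m\log m$. For $\alpha\in(0,\infty]$, put*

$$\tau=\frac{\alpha^2}{a^2mC},\qquad \Gamma=\min\{e^{c\tau},\,m\log m\},$$

*and suppose that $\tau\ge K$ and $\nu\ge KC\log m/\Gamma$. Then*

$$R_\alpha(C)\ge\frac{c\,\Gamma}{a^2C} \tag{3.3}$$

*in each of the following cases:*

1. *on the collinear design, whenever $\lambda\eta\le c\,am\nu\sqrt{m/C}$;*
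2. *on the full-rank design, for a value of $\lambda$ specified in the proof.*

For the Elastic-net itself, $\alpha=\infty$ and $\Gamma=m\log m$. The condition on $\nu$ then says only that $C$ is at most a constant fraction of $N$, and the conclusion implies

$$R_\infty(C)\ge c\,p\log p\cdot A^*/C .$$

The hard responses follow a correctly specified linear model with independent errors of equal variance. Case 1 includes every fixed $\lambda$ once $N$ is large.

In case 2, the least squares coefficients are $\theta_0/a$ and $(\theta_j-\theta_0)/(aL)$. By (2.2), they can be approximated with error at most $324/(a^2C)$. Adding the penalty thus makes the target harder by a factor of order $p\log p$.

**Corollary 1.** *On the collinear design, fix $\lambda$, fix $m,a,C,\alpha$ as in Theorem 1, and let $\nu\to\infty$. Run the two-step algorithm of Yu et al. with $C$ draws in total and any fixed smoothing parameter. The lower limit of its worst-case error for $\widehat\beta_\alpha$ is at least $c\Gamma/(a^2C)$.*

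## 4. Subsampling Probabilities That Attain the Bound

Now let $\mathbf X$ be any design of rank $d\ge1$, and ignore its zero rows. We use the following theorem of Lewis (1978); see also Cohen and Peng (2015). There are weights $w_n>0$, unit vectors $u_n\in\mathbb R^d$ and an injective linear map $\mathbf B$ such that

$$x_n=w_n\mathbf Bu_n,\qquad \sum_nw_nu_nu_n^\top=\mathbf I_d,\qquad \sum_nw_n=d. \tag{4.1}$$

On the row space of $\mathbf X$, define the norm $\|z\|_{\mathbf X}=\min\{\|h\|_\infty:\mathbf X^\top h=z\}$.

> **Algorithm 1: Lewis-Weight Subsampling**
>
> **Subsampling:** Draw $n_1,\dots,n_C$ independently with probabilities $\pi_n=w_n/d$.
>
> **Estimation:** Compute $\widehat z=C^{-1}\sum_i x_{n_i}y_{n_i}/\pi_{n_i}$ and $\widetilde z=\widehat z/\max\{1,\|\widehat z\|_{\mathbf X}\}$. Return the minimizer of $\frac12\|\mathbf X\beta\|^2-\widetilde z^\top\beta+\lambda\mathcal P_\alpha(\beta)$.

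**Theorem 2.** *For every $\alpha\in(0,\infty]$ and $C\ge1$, Algorithm 1 gives*

$$R_\alpha(C)\le K\,d\log(2d)\,(\Lambda^*)^2/C .$$

*Moreover, let $\mathbf X$ consist of $\nu$ stacked copies of a fixed matrix $\mathbf X_0\neq0$, with $\nu$ even and $\lambda,\eta$ fixed. Then $(\Lambda^*)^2\le\{1+O(1/\nu)\}A^*$ as $\nu\to\infty$.*

The collinear design is such a stack. Proposition 1 and Theorems 1 and 2 therefore determine the worst-case gap.

**Corollary 2.** *For all $\lambda>0$, $\eta\in(0,1)$ and $p\ge K$,*

$$c\,p\log p\ \le\ \sup_{\mathbf X_0}\ \limsup_{C\to\infty}\ \limsup_{\nu\to\infty,\ \nu\text{ even}}\frac{R_\infty(C)}{A^*/C}\ \le\ K\,p\log p ,$$

*where the supremum is over nonzero matrices with $p$ columns.*

On the designs of §3 the Lewis probabilities are uniform. In the setting of Theorem 1 with $\alpha=\infty$, no adaptive or response-dependent rule improves on uniform sampling by more than a constant factor in worst-case error.

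## 5. A Two-Step Algorithm for the Smoothed Problem

We return to the designs of §3 and show that the exponential in Theorem 1 has the right form. For finite $\alpha$, put

$$n_0=\lfloor C/(32m)\rfloor,\quad \kappa=\max\{\alpha/(aL),\sqrt{n_0}/2\},\quad l_*=\lceil\tfrac12\log_2m\rceil,\quad D=\frac{\log m}{10\kappa}.$$

All draws below are fresh and uniform within a group, with replacement.

> **Algorithm 2: Two-Step Multilevel Algorithm**
>
> **Step 1:** Let $\widetilde\theta_j$ be the mean of $n_0$ draws from group $j$. Let $\widetilde b$ be the root of $F(\cdot\,;\widetilde\theta)$, and define probabilities $q_j\propto\psi_j'(\widetilde\theta_j-\widetilde b)$.
>
> **Step 2:** Form a random function $\widehat F(u)$ by adding the following terms to $-L\phi(u/a)$.
>
> - For each group $j$, add the average of $\lceil mq_j\rceil$ independent copies of $\psi_j(U-u)$, where $U$ is the mean of $n_0$ draws from group $j$.
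> - For each $l=1,\dots,l_*$, add the average of $\lceil m2^{-3l/2}\rceil$ independent copies of
> $$\frac1{q_J}\Big\{\psi_J\Big(\frac{U+U'}2-u\Big)-\frac{\psi_J(U-u)+\psi_J(U'-u)}2\Big\}.$$
> Here $J\sim q$, and $U,U'$ are each the mean of $2^{l-1}n_0$ draws from group $J$.
>
> **Output:** Carry out Step 2 three times independently. Let $\breve b$ be $\widetilde b-D$ plus the Lebesgue measure of the set of $u\in[\widetilde b-D,\widetilde b+D]$ at which at least two of the three functions are positive. Return $\breve\beta_0=\breve b/a$ and $\breve\beta_j=\chi(\widetilde\theta_j-\breve b)$.

**Theorem 3.** *On both designs, for all $a,\nu,\lambda,\eta$, all finite $\alpha$ and all $C\ge32m$, Algorithm 2 makes at most $C$ draws. Its error is at most $Ke^{K\tau}/(a^2C)$ for every $\mathbf Y\in\mathcal Y$.*

Under the hypotheses of Theorem 1, the three theorems give

$$c\min\{e^{c\tau},p\log p\}\ \le\ a^2C\,R_\alpha(C)\ \le\ K\min\{e^{K\tau},p\log p\}.$$

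The error is $O(1/(a^2C))$ while $\alpha=O(a\sqrt{pC})$. The full factor $p\log p$ has appeared once $\alpha\ge Ka\sqrt{pC\log p}$.

## 6. Discussions

The A-optimal formula accounts only for the groups that influence the solution locally. For a quantile these may be very few, while identifying them requires resolving almost all the others. This is the source of the gap. The hard responses depend on $C$, so our results do not contradict pointwise limit theorems for fixed $\alpha$.

Our bounds count sampled responses and do not address running time. They do not apply to methods that aggregate all responses, such as a full-gradient correction. The constants, including the threshold on $p$, are large and have not been optimized.

The examples have dense solutions and unequal column scales, and Theorem 3 is specific to them. The corresponding gap under a sparsity or conditioning assumption remains to be determined.

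## Supplementary Materials

### S1. Proof of Proposition 1

Differentiating (3.2) shows that the numbers $\zeta_j=\partial b/\partial\theta_j$ are nonnegative and sum to at most one. Since $0\le\chi'\le1/(aL)$, equation (3.1) gives

$$\sum_n\|\mathbf H^{-1}x_n\|=\sum_j\Big\|\frac{\partial\widehat\beta_\alpha}{\partial\theta_j}\Big\|\le\sum_j\Big(\frac{\zeta_j}a+\frac{1_{\{j\ge1\}}+\sqrt m\,\zeta_j}{aL}\Big)\le\frac9a .$$

Next, $F(1;\theta)<0<F(-1;\theta)$, so $|b|\le1$. The fitted value in group $j$ lies between $b$ and $\theta_j$. Hence $|r_n|\le3$, and (2.1) gives $A^*\le(27/a)^2$. ∎

### S2. Proof of Theorem 1 and Corollary 1

**Lemma 1.** *Consider $m$ coins with head probabilities $\frac12\pm\Delta$, where $0<\Delta\le\frac16$. Call a coin high if its sign is positive. An adaptive algorithm makes $T$ tosses, where $\ell=T\Delta^2/m\ge1$. Let $P_i$ be the law of its transcript when the high coins form a uniformly random set of size $i$. For integers $k\in[m/2,3m/4]$ and $g\in[1,m/4]$,*

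$$\operatorname{TV}(P_{k-g},P_{k+g})\le K_0\,g\,e^{20\ell}/\sqrt m ,$$

*where $K_0\ge1$ is an absolute constant.*

*Proof.* Make each coin high independently with probability $k/m$, and let $S$ count the high coins. Include the algorithm's randomness in the transcript. Let $Z_j$ be the number of heads minus the number of tails of coin $j$.

The likelihood factors over the coins, so they remain independent given the transcript. The log-odds that coin $j$ is high change by

$$Z_j\log\frac{1+2\Delta}{1-2\Delta},$$

which is at most $5\Delta|Z_j|$ in absolute value.

For fixed signs $\epsilon_j$, the sum $\sum_j\epsilon_jZ_j$ consists of $T$ steps of size one, each with conditional mean at most $2\Delta$. By the Azuma–Hoeffding inequality, it exceeds $2\Delta T+2\sqrt{mT}$ with probability at most $e^{-2m}$. A union bound over the signs shows that, with probability at least $1-e^{-m}$,

$$5\Delta\sum_j|Z_j|\le10m\ell+10m\sqrt\ell\le20m\ell .$$

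Changing the log-odds of a Bernoulli variable by $x$ multiplies its variance by at least $e^{-|x|}$. On the above event, Jensen's inequality therefore shows that the posterior variance $v$ of $S$ is at least $\frac3{16}me^{-20\ell}$.

Let $f_i$ be the posterior probability that $S=i$. On $[-\pi,\pi]$, the posterior characteristic function of $S$ has modulus at most $e^{-2v\sin^2(t/2)}\le e^{-2vt^2/\pi^2}$. Fourier inversion gives

$$|f_{i+1}-f_i|\le\frac1{2\pi}\int_{\mathbb R}|t|e^{-2vt^2/\pi^2}\,dt\le\frac1v .$$

Consequently $\mathbb E|f_{k\pm g}-f_k|\le Kge^{20\ell}/m$.

The law $P_i$ has density $f_i/\mathbb Ef_i$ with respect to the marginal law of the transcript. Hence

$$\operatorname{TV}(P_{k\pm g},P_k)\le\frac{\mathbb E|f_{k\pm g}-f_k|}{\mathbb Ef_k}.$$

Since $k$ is the mode of the binomial law of $S$, we have $\mathbb Ef_k\ge c/\sqrt m$. The triangle inequality completes the proof. ∎

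*Proof of Theorem 1.* We first take $\alpha$ finite.

**Parameters.** Put

$$\ell=\min\Big\{\frac\tau{10^6},\frac{\log m}{80}\Big\},\quad T=300C,\quad \Delta=\sqrt{\frac{m\ell}T},\quad \kappa_0=\frac\alpha{aL},\quad \gamma=\frac{\kappa_0\Delta}4,$$

$$g=\Big\lfloor\frac{\sqrt m\,e^{-20\ell}}{2K_0}\Big\rfloor,\qquad \delta=\min\Big\{\frac\Delta4,\frac{ge^\gamma}{5m\kappa_0}\Big\}.$$

For large $K$, the hypotheses give $\ell\ge1$, $\Delta\le1/6$ and $16\le g\le m/4$. Also $\gamma^2=\tau\ell/300$, so $\gamma\ge42\ell$.

In case 1, the bound on $\lambda$ gives $\omega\le\Delta/8$. In case 2, take $\lambda\eta=am\nu\Delta/32$, so that $\omega=\Delta/8$.

Using $e^\gamma/\gamma\ge e^{\gamma/2}$ and $\gamma-40\ell\ge\gamma/21$, we obtain

$$\delta^2\ge\frac{c\ell}C\min\{m,e^{\gamma/21}\}\ge\frac{c\,\Gamma}C . \tag{S.1}$$

There are three cases to check for the last inequality.

- If $\ell=\tau/10^6$, the minimum is at least $e^{2\ell}\ge e^{c\tau}$.
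- If $\ell=(\log m)/80$ and $\gamma\ge21\log m$, then $\ell$ times the minimum equals $(m\log m)/80$.
- If $\ell=(\log m)/80$ and $\gamma<21\log m$, the minimum is $e^{\gamma/21}$, and $\gamma=\tau\ell/(300\gamma)\ge c\tau$.

**Responses.** Give each group $j\ge1$ independent Bernoulli responses with mean $\mu_j\in\{\frac12-\Delta,\frac12+\Delta\}$, and let $S$ count the high groups. In group $0$, if present, use independent responses $\frac12\pm\sqrt{1/4-\Delta^2}$ with equal probabilities, so that $\mu_0=\frac12$. All responses have the same variance, and $\mathbf Y\in\mathcal Y$.

Let $\mathcal G$ be the event that $|\theta_j-\mu_j|\le\delta$ for all $j$. Hoeffding's inequality, (S.1) and the condition on $\nu$ give $P(\mathcal G)\ge0.99$.

**The intercept detects the count.** Let $x\in[\Delta/2,3\Delta/2]$ and $t=\chi(x)$. Then $t\le1/(aL)$, so $\phi(t)\le2$ and $aLt=x-\omega\phi(t)\ge\Delta/4$. Thus $\alpha t\ge\gamma$. Since $\phi'(t)\le2\alpha e^{-\alpha t}+\rho$ and $\rho/a\le1/m$, we get

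$$\psi(x)\ge\tanh(\gamma/2)\ge\tfrac34,\qquad \psi'(x)\le2\kappa_0e^{-\gamma}+1/m .$$

For $u\ge1/4$, the derivative of $L\phi(u/a)$ is at most

$$2\kappa_0L^2e^{-\gamma L/\Delta}+\tfrac14\le2\kappa_0Le^{-\gamma}+\tfrac14 .$$

Now suppose that $\mathcal G$ holds and $|u-\frac12|\le\delta$. Each $\theta_j-u$ with $j\ge1$ is within $2\delta$ of $\mu_j-\frac12=\pm\Delta$. The term of group $0$, if present, is at most $2\delta/\omega\le4$ in absolute value. As $\psi$ is odd, the derivative bounds give

$$\big|F(u;\theta)-2\psi(\Delta)(S-k_*)\big|\le5m\delta\kappa_0e^{-\gamma}+6\le g+6,\qquad k_*=\frac m2+\frac{L\phi(1/(2a))}{2\psi(\Delta)} .$$

Since $0\le L\phi(1/(2a))\le m/4+1/8$, the integer $k=\lceil k_*\rceil$ lies in $[m/2,3m/4]$. For $S=k\pm g$, we have $2\psi(\Delta)|S-k_*|\ge\frac32(g-1)>g+6$. Because $F$ is decreasing, on $\mathcal G$,

$$S=k+g\ \Rightarrow\ b>\tfrac12+\delta,\qquad S=k-g\ \Rightarrow\ b<\tfrac12-\delta. \tag{S.2}$$

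**Simulating response-dependent draws.** Each row has two known possible responses. To simulate a draw with score $s$, propose one of the $2N$ possible pairs $(n,y)$ with probability proportional to $s(n,y)$. Read $y_n$ if it has not been read before. Accept if $y_n=y$, and otherwise repeat. Return nothing once every pair of positive score is known to be false.

Given $\mathbf Y$, this produces exactly the required law. Given the $\mu_j$ and the past, each first reading of a row causes acceptance with probability at least $1/3$. The whole procedure therefore makes at most $3C$ first readings in expectation, and more than $T$ with probability at most $0.01$.

A first reading in group $j\ge1$ is a fresh toss of coin $j$. Readings in group $0$ can be counted as internal randomness.

**Conclusion.** Choose $S=k\pm g$ with equal probabilities, and choose the high groups uniformly. Simulate the procedure, giving up if it needs more than $T$ first readings. Guess $S=k+g$ exactly when the simulation finishes with $a\widetilde\beta_0>\frac12$.

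By Lemma 1, the two transcript laws are within $1/2$ in total variation. The guess is therefore wrong with probability at least $1/4$. By (S.2),

$$P\big(\mathcal G\text{ and }|a\widetilde\beta_0-b|\ge\delta\big)\ge\tfrac14-0.02>\tfrac15. \tag{S.3}$$

Some $\mathbf Y\in\mathcal Y$ thus has error at least $\delta^2/(5a^2)$, and (S.1) gives (3.3).

Finally, $\Gamma$, $\Delta$ and the choice of $\lambda$ do not depend on $\alpha$ once $\alpha$ is large. Uniform convergence of $\widehat\beta_\alpha$ gives $R_\alpha(C)\to R_\infty(C)$, which proves the case $\alpha=\infty$. ∎

*Proof of Corollary 1.* Given the pilot, rows with equal $(x_n,y_n)$ have equal second-step probabilities. On $\mathcal G$, each group has at least $\nu/4$ zeros and $\nu/4$ ones, so $\pi_n\le4/\nu$.

Up to a constant, the second-step loss is $\frac12\sum_jW_j(f_j-\bar\theta_j)^2$, summed over the sampled groups. Here $f_j$ is the fitted value and $W_j\ge\nu/(4C)$. The number $\bar\theta_j\in[0,1]$ is a weighted mean of sampled responses, in which the total of the scores cancels.

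Let $B(f)$ be the vector of least penalty with fitted values $f$ on the sampled groups. It exists because the distinct rows are linearly independent, and it is continuous in $f$ by strong convexity. The algorithm returns $B(\widehat f)$, where $\widehat f$ denotes its own fitted values. Comparing its criterion with that of $B(\bar\theta)$ gives $\widehat f-\bar\theta=O(\nu^{-1/2})$ uniformly.

The output is therefore $B(\bar\theta)+o(1)$, uniformly on $\mathcal G$. Since $B(\bar\theta)$ is the output of a procedure in the sense of §2, (S.3) applies to it. ∎

### S3. Proof of Theorem 2

Let $z=\mathbf X^\top\mathbf Y$, and let $\bar{\mathbf Y}\in[-1,1]^N$ replace each response by its group mean. Then $z=\mathbf X^\top\bar{\mathbf Y}$, so $\|z\|_{\mathbf X}\le1$. It follows that

$$\|\widetilde z-z\|_{\mathbf X}\le2\min\{1,\|\widehat z-z\|_{\mathbf X}\}.$$

Choose $\widetilde{\mathbf Y}\in[-1,1]^N$ with $\mathbf X^\top\widetilde{\mathbf Y}=\widetilde z$, so that the output is $\widehat\beta_\alpha(\widetilde{\mathbf Y})$. Choose $h$ with $\mathbf X^\top h=\widetilde z-z$ and $\|h\|_\infty=\|\widetilde z-z\|_{\mathbf X}$.

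The segment from $\bar{\mathbf Y}$ to $\widetilde{\mathbf Y}$ lies in $\mathcal Y$. For finite $\alpha$, the derivative of $\widehat\beta_\alpha$ along it is $\sum_nh_n\mathbf H^{-1}x_n$. Hence

$$\|\widehat\beta_\alpha(\widetilde{\mathbf Y})-\widehat\beta_\alpha(\mathbf Y)\|\le2\Lambda^*\min\{1,\|\widehat z-z\|_{\mathbf X}\}. \tag{S.4}$$

Taking limits gives the same bound for $\alpha=\infty$. Put $v=d/C$. By (S.4), we may assume that $v\log(2d)\le1$.

Write $\widehat z-z=\mathbf B\xi$ and $\xi_n=u_n^\top\xi$. By (4.1), $\widehat z-z=\sum_n\xi_nx_n$. Let $t=16\sqrt{v\log(2d)}$, and split $\xi_n=\xi_n'+\xi_n''$ with $|\xi_n'|\le t$ and $|\xi_n''|=(|\xi_n|-t)_+$.

Put $\zeta=\sum_nw_n\xi_n''u_n$. By (4.1) and Cauchy–Schwarz,

$$\sum_n\xi_n''x_n=\mathbf B\zeta=\sum_n(u_n^\top\zeta)x_n,\qquad |u_n^\top\zeta|^2\le\|\zeta\|^2\le\sum_iw_i(\xi_i'')^2 .$$

Therefore

$$\mathbb E\|\widehat z-z\|_{\mathbf X}^2\le2t^2+2d\max_n\mathbb E(|\xi_n|-t)_+^2 .$$

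Each $\xi_n$ is the centered average of $C$ independent terms $d\,y_{n_i}u_n^\top u_{n_i}$. These terms are bounded by $2d$ and, by (4.1), have second moment at most $4d$. For $x\ge t$, Bernstein's inequality and $t\le16$ give

$$P(|\xi_n|>x)\le2\exp\Big\{-\frac{x^2}{8v(1+x/3)}\Big\}\le2e^{-xt/(51v)} .$$

Integrating, $\mathbb E(|\xi_n|-t)_+^2\le4(51v/t)^2e^{-t^2/(51v)}\le Kv/d$. Together with (S.4), this proves the first assertion.

For the second assertion, fix a finite $\alpha$ and $\mathbf Y\in\mathcal Y$, and put $\Lambda=\sum_n\|\mathbf H^{-1}x_n\|$. Obtain $\mathbf Y'\in\mathcal Y$ from $\bar{\mathbf Y}$ by adding $1$ to half of each group and subtracting $1$ from the other half. The solution and the Hessian are unchanged. Since $|x+1|+|x-1|\ge2$, the new residuals satisfy $\sum_n|r_n'|\|\mathbf H^{-1}x_n\|\ge\Lambda$.

Let $\beta^\circ=\mathbf X^+\bar{\mathbf Y}$, which is bounded uniformly in $\nu$ and $\mathbf Y$. Comparing criterion values gives

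$$\tfrac12\|\mathbf X(\beta^\circ-\widehat\beta_\alpha)\|^2\le\lambda\{\mathcal P_\alpha(\beta^\circ)-\mathcal P_\alpha(0)\}\le\lambda\mathcal P_\infty(\beta^\circ)=O(1).$$

Every row occurs at least $\nu$ times, so $\|\mathbf X(\beta^\circ-\widehat\beta_\alpha)\|_\infty^2=O(1/\nu)$, uniformly in $\alpha$ and $\mathbf Y$. As $\mathbf X^\top r'=\mathbf X^\top\mathbf X(\beta^\circ-\widehat\beta_\alpha)$, the subtracted term in (2.1) is $O(\Lambda^2/\nu)$. Thus $A_\alpha(\mathbf Y')\ge\{1-O(1/\nu)\}\Lambda^2$, and taking suprema finishes the proof. ∎

### S4. Proof of Theorem 3

Step 1 uses at most $2mn_0$ draws. Each run of Step 2 uses at most

$$n_0\Big\{3m+\sum_{l=1}^{l_*}(m2^{-l/2}+2^l)\Big\}\le10mn_0 .$$

The total is at most $32mn_0\le C$.

**Smoothness.** We have $\psi'=\phi'(\chi)/\{aL+\omega\phi'(\chi)\}$, $|\phi''|\le\alpha\phi'$ and $\chi'\le1/(aL)$. Hence $|\psi_j''|\le\kappa\psi_j'$ for every $j$. Put $\vartheta=4\kappa^2/n_0$, so that $1\le\vartheta\le K(1+\tau)$.

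Until the last paragraph, measure responses, group means and $u$ in units of $1/\kappa$. Then $D=(\log m)/10$ and

$$|\psi_j''|\le\psi_j',\qquad e^{-|y|}\le\frac{\psi_j'(x+y)}{\psi_j'(x)}\le e^{|y|}. \tag{S.5}$$

By Hoeffding's lemma, the error $\xi$ of a mean of $2^ln_0$ draws is sub-Gaussian with variance proxy $\vartheta2^{-l}$. For $0\le i,k\le12$, it follows that

$$\mathbb E|\xi|^ie^{k|\xi|}\le e^{K\vartheta}2^{-il/2}. \tag{S.6}$$

**The pilot.** Define

$$v_j=\psi_j'(\theta_j-b),\quad W=\sum_jv_j,\quad \xi_j=\widetilde\theta_j-\theta_j,\quad \Xi=\sum_j\frac{v_j}We^{|\xi_j|}.$$

Jensen's inequality gives $\mathbb E\,\Xi^{12}\le e^{K\vartheta}$. By (S.5), $\psi_j(x+y)-\psi_j(x)\le\psi_j'(x)(e^y-1)$ for all real $y$. If $t=\widetilde b-b>0$, then

$$0=F(\widetilde b;\widetilde\theta)-F(b;\theta)\le\sum_jv_j(e^{\xi_j-t}-1).$$

The case $t<0$ is symmetric, so $e^{|\widetilde b-b|}\le\Xi$. Applying (S.5) to the numerator and denominator of $q_j$ now gives

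$$Q:=\sum_j\frac{(v_j/W)^2}{q_j}\le\Big(\sum_j\frac{v_j}We^{|\xi_j|+|\widetilde b-b|}\Big)^2\le\Xi^4 .$$

Also $Q\ge1$, by Cauchy–Schwarz.

**The multilevel estimate.** Fix $u=b+t$ and condition on the pilot. By (S.5) and (S.6), the first family of terms in Step 2 has total variance at most $e^{K\vartheta+2|t|}W^2Q/m$.

At level $l$, the second difference is at most $(U-U')^2/8$ times the maximum of $|\psi_J''|$ between $U-u$ and $U'-u$. One copy therefore has second moment at most $e^{K\vartheta+2|t|}W^2Q\,4^{-l}$. The average at that level has variance at most $e^{K\vartheta+2|t|}W^2Q\,2^{-l/2}/m$, which is summable in $l$.

The expectations telescope to $\sum_j\mathbb E\psi_j(U_j^*-u)$, where $U_j^*$ is a mean of $2^{l_*}n_0$ draws from group $j$. By Taylor's theorem, the bias is at most $We^{K\vartheta+|t|}2^{-l_*}\le We^{K\vartheta+|t|}/\sqrt m$. Altogether,

$$\mathbb E\big[\{\widehat F(u)-F(u;\theta)\}^2\mid\text{pilot}\big]\le e^{K\vartheta+2|t|}W^2Q/m .$$

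**Locating the root.** By (S.5) and the monotonicity of $\phi$,

$$|F(b+t;\theta)|\ge W(1-e^{-|t|})\ge\tfrac12W\min\{|t|,1\}.$$

Let $\mathcal E$ be the set of $t$ for which the majority of the three runs has the wrong sign at $b+t$. A wrong majority requires two conditionally independent errors. Chebyshev's inequality and $\mathbb EQ^2\le e^{K\vartheta}$ therefore give

$$P(t\in\mathcal E)\le\min\Big\{1,\frac{e^{K\vartheta+4|t|}}{m^2\min\{t^4,1\}}\Big\}.$$

If $|\widetilde b-b|\le D$, then $|\breve b-b|$ is at most the measure of $\mathcal E\cap[-2D,2D]$. The squared measure of a subset of $\mathbb R$ is at most four times the integral of $|t|$ over it. This case thus contributes to $\mathbb E(\breve b-b)^2$ at most

$$4\int_{-2D}^{2D}|t|\,P(t\in\mathcal E)\,dt\le e^{K\vartheta}\Big(\frac1m+\frac{e^{10D}}{m^2}\Big)\le\frac{e^{K\vartheta}}m .$$

If $|\widetilde b-b|>D$, then

$$(\breve b-b)^2\le4(\widetilde b-b)^2\le4\,\Xi^{12}e^{-10D}=4\,\Xi^{12}/m .$$

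The expectation of the right side is also at most $e^{K\vartheta}/m$.

In the original units, we have proved that $\mathbb E(\breve b-b)^2\le e^{K\vartheta}/(\kappa^2m)\le Ke^{K\tau}/C$. Finally, $\chi$ is $1/(aL)$-Lipschitz, so

$$\mathbb E\|\breve\beta-\widehat\beta_\alpha\|^2\le\frac{\mathbb E(\breve b-b)^2}{a^2}+\frac{2m}{a^2L^2}\Big\{\frac4{n_0}+\mathbb E(\breve b-b)^2\Big\}\le\frac{Ke^{K\tau}}{a^2C}.\qquad∎$$
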